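# Mean-Field Teams with Heterogeneous Subteams: Sharp Worst-Case Rates for Cluster-Symmetric Decentralized Policies in Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory suggests that a large team loses little when its agents use only their own states and follow identical rules within each subpopulation. We determine the size of this loss for discrete-time teams with finitely many clusters and no common noise. Let the states lie in $[0,1]^d$, the costs be Lipschitz, and the dynamics be $L$-Lipschitz with $L>1$. Let $n$ be the size of the smallest cluster. Over a fixed horizon $T\ge3$, the worst-case loss relative to centralized control has order $n^{-1/\max\{d,\,2\lceil T/2\rceil\}}$. Over an infinite horizon with discount factor $\beta\le 1/L$, it is $\exp(-\sqrt{2\log(1/\beta)\log n})$ up to powers of $\log n$, which decays more slowly than every power of $n$. We give the corresponding rate for $\beta>1/L$. When the horizon is finite or $\beta L<1$, we also find the sharp exponent for sharing the empirical measures with a delay of at least two steps. The upper bounds are attained by cluster-symmetric, independently randomized policies, with no regularity assumed of mean-field optimizers. The lower bounds allow asymmetry, memory and common randomness. Under compactness and continuity alone, the same construction is asymptotically optimal, whereas running an optimal mean-field policy unchanged can fail.

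## 1 Introduction

A stochastic team is a collection of agents who minimize a common cost using possibly different information. In a large team it is rarely feasible to tell every agent the state of every other. One therefore asks how much is lost under a decentralized information structure (IS), and which policies keep this loss small. When agents interact through empirical distributions, the usual approach is to solve an infinite population problem and transfer its solution to the finite team.

For symmetric teams, Bäuerle [2] related the centralized problem to a measure-valued Markov decision process (MDP). Sanjari, Saldi and Yüksel [3] established the optimality of symmetric, independent policies in the limit. Braun, Sanjari, Saldi, Blohm and Yüksel [1] extended this theory to finitely many clusters. Their main result [1, Theorem 4.16] gives an optimal cluster-symmetric policy for the infinite team under the decentralized cluster mean-field sharing (dCMF) IS. There an agent knows its own history and the *deterministic* mean-field flow, but not the empirical measures. The finite population form of this result [1, Corollary 5.2] asserts asymptotic optimality, without a rate.

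The closest quantitative results use more information or more structure. For Lipschitz models, Motte and Pham [4, 5] obtain rates given by a power of the Wasserstein sampling error, and Mekkaoui and Pham [6] extend such rates to non-exchangeable agents. The near-optimal controls in [4] observe the agent's own disturbances, and those in [5] observe the current population. For finite state spaces, local policies achieve order $n^{-1/2}$ under suitable Lipschitz conditions [7, 8]. In continuous time, Jackson and Lacker [9] bound the loss of distributed control for convex costs and decoupled dynamics, and Munoz [10] finds optimal convergence rates for the centralized value. We know of no earlier sharp rate for the dCMF IS with continuous states and coupled Lipschitz dynamics.

In this paper we find that rate, and it can be much slower than those above. An agent who sees only its state cannot separate its own disturbance from a small shift caused by the population. A policy that resolves states at scale $\varepsilon$ turns a common shift of size $h$ into a change of size $h/\varepsilon$ in the distribution of actions. Two steps later this change returns as a new shift. Blurring the policy at scale $\varepsilon$ costs order $\varepsilon$, so after $m$ rounds one must balance
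$$\varepsilon+n^{-1/2}\varepsilon^{-m}.$$
We show that this balance can be achieved, and that in the worst case no decentralized policy avoids it.

Several ingredients are borrowed. Proposition 3.2 is a multi-cluster version of the Bellman comparison in [5], and is not claimed as new. Approximation by continuous or quantized policies is an established device [11, 12], and Lemma 3.4 modifies the classical propagation of chaos coupling [13]. The new steps are the calibration of smoothed policies to the finite team, which keeps the dimension-dependent error from being amplified, and the lower bound of Section 4.

Section 2 introduces the models. Section 3 constructs the policies, Section 4 proves the lower bounds, and Section 5 states the combined result and examines truncated mean-field policies. The contributions are as follows.

1. Theorem 5.1 sharpens the asymptotic optimality statement of [1] to matching upper and lower bounds over Lipschitz models with $L>1$. The bounds match up to constants for finite horizons $T\geq3$, and up to powers of $\log n$ for the infinite horizon.
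2. The same theorem gives the exact exponent when the empirical measures are shared with a finite delay $\Delta\ge2$, provided $3\le T<\infty$, or $T=\infty$ and $\beta L<1$.
3. Theorem 3.6 proves asymptotic optimality under compactness and continuity alone, without the condition in [1] that each cluster contain a positive fraction of the agents.
4. Proposition 5.2 gives a Lipschitz model in which every optimal symmetric mean-field policy fails when run in the finite team. The truncation used to prove [1, Corollary 5.2] therefore needs to be replaced, and Theorem 3.6 provides a replacement.

## 2 Cluster Team Models and Information Structures

This section recalls the model of [1], defines the loss due to decentralization, and describes the mean-field MDP.

### 2.1 Finite Population Teams

The $N$ agents are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_M$ of sizes $N_1,\dots,N_M$, and $n:=\min_jN_j$. An agent $i\in\mathcal C_j$ has state $x^i_t\in\mathbb X^j$, action $u^i_t\in\mathbb U^j$, and dynamics
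$$x^i_{t+1}=f_j(x^i_t,u^i_t,\mu_t,w^i_t),\qquad \mu_t=(\mu^1_t,\dots,\mu^M_t),\qquad \mu^j_t=\frac1{N_j}\sum_{i\in\mathcal C_j}\delta_{x^i_t}.$$
The initial states $x^i_0\sim\nu_0^j$ and disturbances $w^i_t\sim\nu^j$ are mutually independent. For $\beta\in(0,1)$ and $1\le T\le\infty$, the cost of a policy is
$$J^N_T(\pi)=\mathbb E^\pi\sum_{t<T}\beta^t\sum_{j=1}^M\frac1{N_j}\sum_{i\in\mathcal C_j}c^j(x^i_t,u^i_t,\mu_t).$$
Let $J_T^{N,*}$ be its infimum over centralized policies, which may use the entire state-action history of the team.

Distances between states are written $|x-x'|$. For arrays of measures we put $W(\mu,\mu')=\max_jW_1(\mu^j,\mu'^j)$, where $W_1$ is the Wasserstein distance. Total variation distance is normalized to be at most one.

**Assumption 2.1.** The spaces $\mathbb X^j,\mathbb U^j$ are compact metric spaces. Each $f_j$ is Borel, and is continuous in $(x,u,\mu)$ for every $w$. Each $c^j$ is continuous with values in $[0,1]$.

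Up to scaling the cost, these are parts (i)–(iii) of [1, Assumption 2.1]. The rates require more.

**Assumption 2.2.** Assumption 2.1 holds and $\mathbb X^j\subset[0,1]^d$, with the Euclidean metric. There are $L_x,L_\mu\geq0$ with $L_x+L_\mu\le L$ such that
$$|f_j(x,u,\mu,w)-f_j(x',u,\mu',w)|\le L_x|x-x'|+L_\mu W(\mu,\mu'),$$
$$|c^j(x,u,\mu)-c^j(x',u,\mu')|\le|x-x'|+W(\mu,\mu').$$

We write $\mathfrak M(d,L)$ for the class of these models, and always take $L>1$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $M,d,L,\beta,T$ and the delay $\Delta$ defined below. They may change from line to line.

Under Assumption 2.1, let $D$ bound the diameters of the state spaces. There are continuous, concave, nondecreasing functions $\omega,\omega_c$, vanishing at the origin, with
$$\begin{aligned}\int|f_j(x,u,\mu,w)-f_j(x',u,\mu',w)|\,\nu^j(dw)&\le\omega\big(|x-x'|,W(\mu,\mu')\big),\\ |c^j(x,u,\mu)-c^j(x',u,\mu')|&\le\omega_c\big(|x-x'|+W(\mu,\mu')\big).\end{aligned}\tag{1}$$
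Indeed, dominated convergence and compactness make $(x,u,\mu)\mapsto f_j(x,u,\mu,\cdot)$ uniformly continuous in $L^1(\nu^j)$, and we may take concave majorants of the moduli of continuity. Under Assumption 2.2 we use $D=\sqrt d$, $\omega(a,b)=L_xa+L_\mu b$ and $\omega_c(a)=a$.

### 2.2 Decentralized Policies and the Mean-Field MDP

**Definition 2.3.** For a delay $1\le\Delta\le\infty$, the class $\Pi_\Delta$ consists of the policies
$$u^i_t=\gamma^i_t(\xi,x^i_{0:t},u^i_{0:t-1},\mu_{0:t-\Delta}).$$
The maps $\gamma^i_t$ are measurable, and $\xi$ is any random element independent of the initial states and disturbances. The last argument is absent when $t<\Delta$.

The subclass $\Pi^{\rm sym}_\Delta$ consists of the policies under which the agents draw their actions independently, with $i\in\mathcal C_j$ using $\pi^j_t(du\,|\,x^i_t)$. The kernel $\pi_t^j$ is common to the cluster and may depend measurably on $\mu_{0:t-\Delta}$.

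Policies may depend on the model and the cluster sizes. A deterministic flow carries no information, so $\Delta=\infty$ is the dCMF IS of [1, Corollary 5.2], with common randomness allowed. Policies in $\Pi_\infty^{\rm sym}$ are cluster-symmetric, independent and Markovian. The quantities of interest are
$$G_{T,\Delta}:=\inf_{\pi\in\Pi_\Delta}J^N_T(\pi)-J^{N,*}_T\ \le\ G^{\rm sym}_{T,\Delta}:=\inf_{\pi\in\Pi^{\rm sym}_\Delta}J^N_T(\pi)-J^{N,*}_T.$$

The mean-field MDP starts at $\nu_0=(\nu_0^j)_j$. An action at $\mu$ is an array $\theta$ of measures $\theta^j\in\mathcal P(\mathbb X^j\times\mathbb U^j)$ with state marginals $\mu^j$. Its cost is $\hat c(\mu,\theta)=\sum_j\int c^j(x,u,\mu)\,d\theta^j$. The next state is $\tilde F(\mu,\theta)$, whose $j$th entry is the law of $f_j(x,u,\mu,w)$ under $\theta^j\otimes\nu^j$.

Under Assumption 2.1, the Bellman recursions of this MDP have measurable minimizers, and an optimal trajectory $(\tilde\mu_t,\tilde\theta_t)_{t<T}$ exists for every $T\le\infty$ [1, Lemma 4.12 and the discussion after it]. We denote the optimal value by $\tilde J^*_T$.

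## 3 Near-Optimality of Cluster-Symmetric Policies

We first compare $J_T^{N,*}$ with $\tilde J^*_T$. We then construct a policy in $\Pi_\Delta^{\rm sym}$ that follows an optimal mean-field trajectory. Assumption 2.1 is in force throughout this section.

### 3.1 The Centralized Value

Let $r_j(k)$ be the supremum of $\mathbb EW_1(\lambda,\mathbb E\lambda)$ over empirical measures $\lambda$ of $k$ independent points of $\mathbb X^j$, not necessarily identically distributed. Put $R=\sum_jr_j(N_j)$. The following standard estimate is proved in Appendix A.

**Lemma 3.1.** *We have $R\to0$ as $n\to\infty$. Under Assumption 2.2, $R\le Cn^{-1/\max\{d,3\}}$, with $C$ depending only on $M$ and $d$.*

Let $\phi^s$ be the $s$-fold iterate of $\phi(a)=\omega(a,a)$, and set
$$\Omega_S(a)=M\sum_{s<S}\beta^s\omega_c(2\phi^s(a)).$$
This function is concave and nondecreasing. Under Assumption 2.2, $\Omega_S(a)\le2Ma\sum_{s<S}(\beta L)^s$.

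**Proposition 3.2.** *For every finite $S$,*
$$|J^{N,*}_S-\tilde J^*_S|\le\frac{\Omega_S(R)}{1-\beta},\qquad |J^{N,*}_\infty-\tilde J^*_\infty|\le\frac{\Omega_S(R)+M\beta^S}{1-\beta}.$$

**Proof.** Let $V_t$ be the mean-field cost-to-go for horizon $S$, with $V_S=0$. Suppose $W(\mu,\mu')\le a$ and $\theta$ is admissible at $\mu$. Gluing each $\theta^j$ to an optimal coupling of $\mu^j$ and $\mu'^j$ gives an action $\theta'$ admissible at $\mu'$. By (1), the stage costs differ by at most $M\omega_c(2a)$, and the next states by at most $\phi(a)$. Iterating gives
$$|V_t(\mu)-V_t(\mu')|\le\Omega_S(W(\mu,\mu')).$$

Take any centralized policy, and let $\theta_t$ be the array of empirical state-action measures. Given the history and current actions, the next states are independent, and $\mu_{t+1}$ has mean $\tilde F(\mu_t,\theta_t)$. Jensen's inequality gives
$$|\mathbb EV_{t+1}(\mu_{t+1})-\mathbb EV_{t+1}(\tilde F(\mu_t,\theta_t))|\le\Omega_S(R),\qquad|\mathbb EV_0(\mu_0)-V_0(\nu_0)|\le\Omega_S(R).\tag{2}$$
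Multiply the inequality $V_t(\mu_t)\le\hat c(\mu_t,\theta_t)+\beta V_{t+1}(\tilde F(\mu_t,\theta_t))$ by $\beta^t$, take expectations and sum. This yields $\tilde J_S^*\le J^{N,*}_S+\Omega_S(R)/(1-\beta)$.

Conversely, let $\theta_t$ be a Bellman minimizer at $\mu_t$, and let the agents draw independently from $\theta^j_t(du\,|\,x^i_t)$. Given the current states, the stage cost has mean $\hat c(\mu_t,\theta_t)$, the next states are independent, and $\mu_{t+1}$ has mean $\tilde F(\mu_t,\theta_t)$. Thus (2) holds again, and the Bellman inequality is now an equality. This gives the reverse bound.

Finally, in either problem the stages $t\ge S$ contribute between $0$ and $M\beta^S/(1-\beta)$. ∎

### 3.2 Smoothed Policies and Their Fluctuations

The next lemma approximates any mean-field action by a Lipschitz kernel, adapted to a prescribed state distribution.

**Lemma 3.3.** *For each $\varepsilon\in(0,1]$ there is $B(\varepsilon)<\infty$ with the following property. Let $\theta\in\mathcal P(\mathbb X^j\times\mathbb U^j)$ have state marginal $\tilde\lambda$, and let $\lambda\in\mathcal P(\mathbb X^j)$. There is a kernel $\pi$ with*
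$$\|\pi(\cdot|y)-\pi(\cdot|y')\|_{\rm TV}\le B(\varepsilon)|y-y'|,\tag{3}$$
*and there is a random triple $(x',\tilde x,u)$ with*
$$(x',u)\sim\lambda\otimes\pi,\qquad(\tilde x,u)\sim\theta,\qquad\mathbb E|x'-\tilde x|\le W_1(\lambda,\tilde\lambda)+\varepsilon.$$
*The kernel and the law of the triple depend measurably on $\lambda$. Under Assumption 2.2 one may take $B(\varepsilon)=2d/\varepsilon$.*

**Proof.** Choose a finite partition of unity $(\psi_k)$ such that each set $\{\psi_k>0\}$ has diameter at most $\varepsilon$, and
$$\tfrac12\sum_k|\psi_k(y)-\psi_k(y')|\le B(\varepsilon)|y-y'|.$$
In general, normalize the functions $(\varepsilon/2-|y-y_k|)_+$ over a finite $\varepsilon/4$-net $(y_k)$. In the cube, let $\psi_k(y)=P(\lfloor y/h+U\rfloor=k)$, where $U$ is uniform on $[0,1)^d$ and $h=\varepsilon/(2\sqrt d)$. The left side above is then at most $\|y-y'\|_1/h\le(2d/\varepsilon)|y-y'|$.

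Let $(x,\tilde x)$ be an optimal coupling of $\lambda$ and $\tilde\lambda$. Such a coupling can be selected measurably in its marginals [14, Corollary 5.22]. Draw $u$ from $\theta(du|\tilde x)$, and draw a label $k$ with probability $\psi_k(x)$. Let $Q_k$ be the law of $u$ given the label $k$, using a fixed law for labels of probability zero. The kernel $\pi(\cdot|y)=\sum_k\psi_k(y)Q_k$ satisfies (3).

Now draw $x'$ from the law of $x$ given the label, conditionally independently of everything else. Then
$$P(x'\in A,\ u\in A')=\sum_kQ_k(A')\int_A\psi_k\,d\lambda,$$
so $(x',u)\sim\lambda\otimes\pi$. Since $x$ and $x'$ share a label, $|x-x'|\le\varepsilon$. ∎

We next bound the fluctuations of a team using such kernels. In (4) below, only the term $n^{-1/2}$ is amplified. The dimension-dependent error $R$ is not.

**Lemma 3.4.** *Let the initial states be independent, with arbitrary laws. Suppose the agents draw independently from nonrandom kernels $\pi^j_t$ satisfying (3) with $\varepsilon=\varepsilon_t$. Define $s_0=p_0=0$ and*
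$$p_{t+1}=p_t+B(\varepsilon_t)s_t,\qquad s_{t+1}=\omega\big(s_t,M(s_t+Dp_t)\big)+\chi,$$
*where $\chi=\omega(0,2R)$. Then $\mathbb EW(\mu_t,\mathbb E\mu_t)\le R+2M(s_t+Dp_t)$.*

*Under Assumption 2.2 one may instead take $\chi=2LD\sqrt{M/n}$. In that case, with $C$ depending only on $M,d,L$,*
$$\mathbb EW(\mu_t,\mathbb E\mu_t)\le R+C^{t+1}n^{-1/2}P_t\tag{4}$$
*for any nondecreasing sequence $P_t\ge1$ satisfying $P_{t+1}\ge P_{t-1}/\varepsilon_t$ for $t\ge1$.*

**Proof.** We construct auxiliary states with $\bar x^i_0=x^i_0$, and write $\bar\mu_t$ for their empirical array. Given the past, draw the pairs $(u^i_t,\bar u^i_t)$ independently over $i$, from maximal couplings of $\pi^j_t(\cdot|x^i_t)$ and $\pi^j_t(\cdot|\bar x^i_t)$. Set
$$\bar x^i_{t+1}=f_j(\bar x^i_t,\bar u^i_t,\lambda^i_t,w^i_t),$$
where the $\lambda^i_t$ are fresh independent arrays, each with the law of $\bar\mu_t$. The processes $(\bar x^i_t,\bar u^i_t)_t$ are then independent over $i$. In particular, $\mathbb EW(\bar\mu_t,\mathbb E\bar\mu_t)\le R$.

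Let $A^i_t$ be the event that $u^i_r=\bar u^i_r$ for all $r<t$. We claim that
$$1-P(A^i_t)\le p_t,\qquad\mathbb E\big[|x^i_t-\bar x^i_t|\mathbf 1_{A^i_t}\big]\le s_t\qquad\text{for all }i.$$
These bounds imply $\mathbb EW(\mu_t,\bar\mu_t)\le M(s_t+Dp_t)$. The first conclusion then follows from the triangle inequality and convexity of $W$.

Suppose the claim holds at time $t$. By (3), $P(A^i_t\setminus A^i_{t+1})\le B(\varepsilon_t)s_t$. By (1) and Jensen's inequality,
$$\mathbb E\big[|x^i_{t+1}-\bar x^i_{t+1}|\mathbf 1_{A^i_{t+1}}\big]\le\omega\big(s_t,M(s_t+Dp_t)\big)+\mathbb E|\Phi(\bar\mu_t)-\Phi(\lambda^i_t)|,$$
where $\Phi(\cdot)=f_j(\bar x^i_t,\bar u^i_t,\cdot,w^i_t)$. The last term is at most $\omega(0,2R)$, which completes the induction.

Under Assumption 2.2 we estimate this term differently. Replace the sample $\bar x^i_t$ inside $\bar\mu_t$ by an independent copy, obtaining $\bar\mu'_t$. This changes $\Phi(\bar\mu_t)$ by at most $LD/n$. Given $(\bar x^i_t,\bar u^i_t,w^i_t)$, the vectors $\Phi(\bar\mu'_t)$ and $\Phi(\lambda^i_t)$ are independent and identically distributed.

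Changing one sample in cluster $l$ changes $\Phi(\bar\mu'_t)$ by at most $LD/N_l$. The Efron–Stein inequality [15, Theorem 3.1] bounds a variance by half the sum of the expected squared changes under resampling one input. Summing it over the $d$ coordinates gives
$$\mathbb E|\Phi(\bar\mu'_t)-\Phi(\lambda^i_t)|^2\le\sum_lN_l(LD/N_l)^2\le ML^2D^2/n.$$
This justifies the second choice of $\chi$.

With that choice, put $a_t=n^{-1/2}+s_t+p_t$. Then $s_{t+1}\le Ca_t$. Since $p_1=0$, it follows that
$$a_1\le Ca_0,\qquad a_{t+1}\le C(a_t+a_{t-1}/\varepsilon_t)\quad(t\ge1).$$
Induction gives $a_t\le(2C)^tn^{-1/2}P_t$, and hence (4). ∎

### 3.3 Calibrated Policies and Upper Bounds

Fix an optimal mean-field trajectory and widths $\varepsilon_t\in(0,1]$. Let $\mathcal H_t=\sigma(\mu_{0:t-\Delta})$, which is trivial for $t<\Delta$. We define the *calibrated policy* recursively. The kernels before time $t$ determine $\mathbb E[\mu^j_t|\mathcal H_t]$ in the finite team. Let $\pi^j_t$ be the kernel of Lemma 3.3 for
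$$\theta=\tilde\theta^j_t,\qquad\lambda=\mathbb E[\mu^j_t|\mathcal H_t],\qquad\varepsilon=\varepsilon_t.$$
This policy belongs to $\Pi^{\rm sym}_\Delta$. Write
$$e_t=\mathbb EW(\mu_t,\tilde\mu_t),\qquad v_{t+1}=\mathbb EW\big(\mu_{t+1},\mathbb E[\mu_{t+1}|\mathcal H_t]\big).$$

**Proposition 3.5.** *The calibrated policy satisfies $e_0\le R$ and*
$$e_{t+1}\le\omega(e_t+\varepsilon_t,e_t)+v_{t+1},\qquad J^N_T(\pi)\le\tilde J^*_T+M\sum_{t<T}\beta^t\omega_c(2e_t+\varepsilon_t).\tag{5}$$

**Proof.** The bound on $e_0$ follows from the definition of $R$. Condition on $\mathcal H_t$ and put $e=\mathbb E[W(\mu_t,\tilde\mu_t)|\mathcal H_t]$. Let $I$ be an independent uniform member of $\mathcal C_j$. Then $(x^I_t,u^I_t)$ has conditional law $\mathbb E[\mu^j_t|\mathcal H_t]\otimes\pi^j_t$.

By Lemma 3.3 and convexity of $W$, we can use auxiliary randomness to adjoin a variable $\tilde x$ such that, conditionally on $\mathcal H_t$,
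$$(\tilde x,u^I_t)\sim\tilde\theta^j_t,\qquad\mathbb E\big[|x^I_t-\tilde x|\,\big|\,\mathcal H_t\big]\le e+\varepsilon_t.$$
The disturbance $w^I_t$ is independent of these variables and of $\mu_t$.

The conditional laws of $f_j(x^I_t,u^I_t,\mu_t,w^I_t)$ and $f_j(\tilde x,u^I_t,\tilde\mu_t,w^I_t)$ are $\mathbb E[\mu^j_{t+1}|\mathcal H_t]$ and $\tilde\mu^j_{t+1}$. Applying (1) for every $j$ gives
$$W\big(\mathbb E[\mu_{t+1}|\mathcal H_t],\tilde\mu_{t+1}\big)\le\omega(e+\varepsilon_t,e).$$
The same coupling bounds the conditional excess stage cost of each cluster by $\omega_c(2e+\varepsilon_t)$. Taking expectations and using concavity proves (5). ∎

**Theorem 3.6.** *Let Assumption 2.1 hold and $T\le\infty$. Then $J^{N,*}_T\to\tilde J^*_T$ and $G^{\rm sym}_{T,\infty}\to0$ as $n\to\infty$, whatever the relative sizes of the clusters.*

**Proof.** The first limit follows from Lemma 3.1 and Proposition 3.2.

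Let $T<\infty$, $\Delta=\infty$ and $\varepsilon_t\equiv\varepsilon$. The calibrated kernels are nonrandom, so Lemma 3.4 gives $v_t\to0$ for fixed $\varepsilon$. Hence $\limsup_ne_t\le\bar e_t$, where $\bar e_0=0$ and $\bar e_{t+1}=\omega(\bar e_t+\varepsilon,\bar e_t)$. Each $\bar e_t$ tends to zero with $\varepsilon$, and (5) gives the second limit.

For $T=\infty$, extend a policy for horizon $S$ by constant actions. This gives
$$G^{\rm sym}_{\infty,\infty}\le G^{\rm sym}_{S,\infty}+M\beta^S/(1-\beta).\tag{6}$$
Let $n\to\infty$ and then $S\to\infty$. ∎

To state the rates, define
$$m=\Big\lfloor\frac{\min\{T-1,\Delta\}}2\Big\rfloor,\qquad\Lambda=\max\{L,1/\beta\},\qquad\tau=\sqrt{\frac{2\log n}{\log\Lambda}}.$$
Note that $\Lambda^{\tau^2/4}=\sqrt n$. We distinguish two regimes:

- **(A)** $1\le m<\infty$, and either $T<\infty$ or $\beta L<1$;
- **(B)** $T=\Delta=\infty$.

**Theorem 3.7.** *Let Assumption 2.2 hold and $n\ge n_0$. In regime (A), $G^{\rm sym}_{T,\Delta}\le Cn^{-1/\max\{d,2m+2\}}$. In regime (B), $G^{\rm sym}_{\infty,\infty}\le C(\log n)\beta^\tau$.*

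**Proof.** *Regime (A).* Take $\varepsilon_t\equiv\varepsilon$, so that (4) holds with $P_t=\varepsilon^{-\lfloor t/2\rfloor}$. We claim that
$$v_{t+1}\le R+Cn^{-1/2}\varepsilon^{-m}\qquad\text{whenever }t+1<T.\tag{7}$$
For $t<\Delta$, the kernels through time $t$ are nonrandom, and (7) follows directly from (4).

For $t\ge\Delta$, put $r=t-\Delta$ and condition on $\mathcal F_r=\sigma(x^{1:N}_{0:r},u^{1:N}_{0:r-1})$. This fixes the kernels $\pi_r,\dots,\pi_t$ and makes the states at time $r+1$ independent. Starting from time $r+1$, we apply (4) after $\Delta$ steps. It bounds $\mathbb EW(\mu_{t+1},\mathbb E[\mu_{t+1}|\mathcal F_r])$ by the right side of (7). By symmetry within clusters, $\mathbb E[\mu_{t+1}|\mathcal F_r]$ depends only on $\mu_r$ and these kernels. It therefore equals $\mathbb E[\mu_{t+1}|\mathcal H_t]$, which proves (7).

Now (5) gives $e_{t+1}\le L(e_t+\varepsilon)+v_{t+1}$, so
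$$e_t\le C(t+1)L^t\big(R+\varepsilon+n^{-1/2}\varepsilon^{-m}\big).$$
In regime (A), $\sum_{t<T}(t+1)(\beta L)^t$ is finite, and Proposition 3.2 gives $|J^{N,*}_T-\tilde J^*_T|\le CR$. Thus $G^{\rm sym}_{T,\Delta}\le C(R+\varepsilon+n^{-1/2}\varepsilon^{-m})$. Choose $\varepsilon=n^{-1/(2m+2)}$ and apply Lemma 3.1.

*Regime (B).* Use the calibrated policy for a finite horizon $S$, with $\varepsilon_t=\Lambda^{t-S}$. The constants below do not depend on $S$. Since the widths increase, (4) holds for $t\le S$ with
$$P_t=\prod_{r<t}\varepsilon_r^{-1/2}\le\Lambda^{S(S+1)/4}.$$
Hence $v_t\le v:=R+C^Sn^{-1/2}\Lambda^{S^2/4}$. From (5) we obtain $e_t\le t\Lambda^{t-S}+(t+1)\Lambda^tv$. Also, $\beta\Lambda\ge1$ implies $\beta^t\Lambda^{t-S}\le\beta^S$. Combining (5), (6) and Proposition 3.2 gives
$$G^{\rm sym}_{\infty,\infty}\le CS^2\beta^S+C^S\big(R+n^{-1/2}\Lambda^{S^2/4}\big).$$

Take $S=\lfloor\tau\rfloor-k$, where $k$ is a fixed positive integer with $C\Lambda^{-k/2}\le\beta$. Then
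$$n^{-1/2}\Lambda^{S^2/4}=\Lambda^{-(\tau-S)(\tau+S)/4}\le\Lambda^{-kS/2}.$$
Moreover $C^SR\le\beta^S$ for large $n$, by Lemma 3.1 and $S=O(\sqrt{\log n})$. The loss is therefore at most $CS^2\beta^S\le C(\log n)\beta^\tau$. ∎

## 4 Lower Bounds for Arbitrary Decentralized Policies

Agents might try to cancel a fluctuation by remembering earlier observations or by taking different roles. We first show, in an auxiliary system, that neither helps. We then embed this system in a time-homogeneous Lipschitz team. Throughout, $[a]:=\max\{-1,\min\{1,a\}\}$ and $\varphi(y):=(1-|y|)_+$.

### 4.1 Amplification in a Relay

Consider $q$ agents who hold independent uniform signs $\zeta^i$, and let $h_0=q^{-1}\sum_i\zeta^i$. Fix an integer $m\ge1$ and positive gains $g_1,\dots,g_{m+1}$. In round $s=1,\dots,m$, agent $i$ observes $y^i_s$ and chooses a sign $u^i_s$, where
$$a_s=[g_sh_{s-1}],\qquad y^i_s=a_s+w^i_s,\qquad u^i_s=\gamma^i_s(\zeta^i,y^i_{1:s}).$$
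The $w^i_s$ are fresh independent variables with density $\varphi$, and the measurable rules $\gamma^i_s$ are arbitrary. Put
$$h_s=\frac1q\sum_iu^i_s,\qquad\ell_s=\frac1q\sum_i(-u^i_sy^i_s)_+.$$
Thus $\ell_s$ is the loss from not reporting the sign of the observation.

Let $\eta=1/300$. Call a run *quiet* if $g_s|h_{s-1}|\le\eta$ for all $s\le m+1$ and $\ell_s\le\eta$ for all $s\le m$.

**Lemma 4.1.** *Suppose $q\ge10^7m$, $\min_sg_s\ge80\sqrt m$, and $\prod_{s=1}^{m+1}(g_s/2)\ge\sqrt q$. For any rules, the run fails to be quiet with probability at least $1/50$.*

**Proof.** We couple two runs, the second marked with a bar, so that with probability at least $1/25$ they are not both quiet.

*Step 1: the coupling.* Order the agents uniformly at random, and draw independent $\mathrm{Bin}(q,1/2)$ variables $A,\bar A$. Give the sign $+1$ to the first $A$ agents in one run, and to the first $\bar A$ in the other. In each round, given the joint past, couple $y^i_s$ and $\bar y^i_s$ maximally, independently over $i$. Each run has the correct law. Since $\|\varphi'\|_1=2$, the two observations differ with conditional probability at most $|a_s-\bar a_s|$.

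Let $\rho_s$ be the fraction of agents whose data $(\zeta^i,y^i_{1:s})$ differ between the runs. Then $\rho_0=|h_0-\bar h_0|/2$. Let $r_s(y)$ be the fraction of agents with $\gamma^i_s(\zeta^i,y^i_{1:s-1},y)\ne\operatorname{sgn}y$, and define
$$\Gamma_s(a)=\int\operatorname{sgn}(y)\,(1-2r_s(y))\,\varphi(y-a)\,dy,\qquad\lambda_s=\int|y|\,r_s(y)\,\varphi(y-a_s)\,dy.$$
Given the past, $h_s$ has mean $\Gamma_s(a_s)$ and $\ell_s$ has mean $\lambda_s$. Agents with equal data respond identically in the two runs, so $\sup_a|\Gamma_s(a)-\bar\Gamma_s(a)|\le2\rho_{s-1}$.

Put $\vartheta=10\sqrt{m/q}\le\eta$. Let $\mathcal E$ be the event that $|h_0-\bar h_0|\ge q^{-1/2}$ and that, for all $1\le s\le m$,
$$|h_s-\Gamma_s(a_s)|\le\vartheta,\quad|\bar h_s-\bar\Gamma_s(\bar a_s)|\le\vartheta,\quad|\ell_s-\lambda_s|\le\vartheta,\quad\rho_s\le\rho_{s-1}+|a_s-\bar a_s|+\vartheta.$$
Each of these $4m$ conditions concerns an average with conditional variance at most $1/q$. By Chebyshev's inequality, the probability that any of them fails is at most $4m/(q\vartheta^2)=1/25$.

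The variable $Z=q(h_0-\bar h_0)$ is distributed as a sum of $2q$ independent signs. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $P(Z^2\ge q)\ge1/12$. Thus $P(\mathcal E)\ge1/12-1/25>1/25$.

Suppose from now on that $\mathcal E$ occurs and that both runs are quiet.

*Step 2: a small loss forces a steep response.* We have $|a_s|\le\eta$ and $\lambda_s\le2\eta$. On $0.1\le|y|\le0.9$, the weight $|y|\varphi(y-a_s)$ is at least $0.08$, so the integral of $r_s$ over this set is at most $25\eta$. The rest of $[-1-\eta,1+\eta]$ has length $0.4+2\eta$. Hence $\int_{|y|\le1+\eta}r_s\le0.49$. For $|a|\le\eta$, it follows that
$$\Gamma_s'(a)=2\varphi(a)+2\int\operatorname{sgn}(y)\,r_s(y)\,\varphi'(y-a)\,dy\ge2(1-\eta)-0.98\ge1.\tag{8}$$

*Step 3: the runs separate.* Put $\delta_s=g_s|h_{s-1}-\bar h_{s-1}|$. Quietness gives $\delta_s\le2\eta$ for $s\le m+1$, and $\delta_s=|a_s-\bar a_s|$ for $s\le m$. We show by induction that
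$$\max\{\rho_{s-1},\vartheta\}\le\delta_s/8.\tag{9}$$
For $s=1$, this follows from $\delta_1\ge80\sqrt{m/q}$ and $\rho_0=\delta_1/(2g_1)$. If (9) holds for some $s\le m$, then (8) gives
$$|h_s-\bar h_s|\ge|\Gamma_s(a_s)-\Gamma_s(\bar a_s)|-2\rho_{s-1}-2\vartheta\ge\delta_s/2.$$
Consequently $\delta_{s+1}\ge(g_{s+1}/2)\delta_s\ge40\delta_s$, while $\rho_s\le5\delta_s/4$. This proves (9) for $s+1$.

Multiplying the growth factors yields $\delta_{m+1}\ge2q^{-1/2}\prod_{s=1}^{m+1}(g_s/2)\ge2$, contradicting quietness. Hence on $\mathcal E$ at least one run is not quiet. The runs have the same law, and the lemma follows. ∎

### 4.2 Realization as a Lipschitz Team

All examples in this section have one cluster of $n$ agents, with actions in $\{-1,1\}$. For $M>1$, place the example on a smallest cluster, and give the others one-point state spaces and zero cost.

Choose $\kappa_0\in(0,1/10]$, depending only on $L$, such that
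$$\frac{(1+2\kappa)(1+4\kappa)}{1-4\kappa}\le L-\kappa\qquad\text{for }0<\kappa\le\kappa_0.\tag{10}$$
The *relay model* has parameters $\kappa\in(0,\kappa_0]$ and $\alpha_1,\alpha_2,\dots\in(0,1]$. For $l\ge0$ and $k\geq1$, set
$$z_l=\frac12+\frac1{l+1/\kappa},\qquad b_l=\kappa(z_l-z_{l+1}),\qquad I_l=[z_l-2b_l,z_l+2b_l],\qquad\sigma_k=\alpha_kb_{2k}.$$
Let $z_\infty=1/2$, $b_\infty=0$ and $I_\infty=\{1/2\}$. The state space is the compact set $\mathbb X=[0,\kappa]\cup\bigcup_{l\le\infty}I_l$. For $k\ge0$, define
$$H_k(\mu)=b_{2k}\int_{I_{2k}}\Big[\frac{x-z_{2k}}{b_{2k}}\Big]\,d\mu,\qquad E_k(\mu)=\int_{I_{2k}}\big(|x-z_{2k}|-b_{2k}\big)_+\,d\mu,$$
and put $\Psi(\mu)=\sup_k\max\{|H_k(\mu)|,E_k(\mu)\}$. The disturbance has density $\varphi$ on $[-1,1]$, and
$$f(x,u,\mu,w)=\begin{cases}z_{2k-1}+\sigma_k\big([\kappa H_k(\mu)/\sigma_k]+w\big),&x\in I_{2k},\ k\ge1,\\ z_{2k-2}+u\big(b_{2k-2}+\tfrac12(-u(x-z_{2k-1}))_+\big),&x\in I_{2k-1},\ k\ge1,\\ z_l,&x\in I_l,\ l\in\{0,\infty\},\\ \min\{\kappa,(L-\kappa)x+\kappa\Psi(\mu)\},&x\in[0,\kappa].\end{cases}$$
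The cost and the initial law are
$$c^1(x,u,\mu)=\Psi(\mu)+x\mathbf 1_{[0,\kappa]}(x),\qquad\nu_0=\frac12\delta_0+\sum_{K\ge1}\frac{\delta_{z_{2K}-b_{2K}}+\delta_{z_{2K}+b_{2K}}}{4K(K+1)}.$$

An agent moves from $I_l$ to $I_{l-1}$ at each step. Odd blocks hold observations, and even blocks record actions and losses. The interval $[0,\kappa]$ magnifies earlier losses, which is needed only when $\beta L>1$.

**Lemma 4.2.** *The relay model belongs to $\mathfrak M(1,L)$, and $\tilde J^*_T=0$ for every $T$.*

**Proof.** For $l<l'\le\infty$ we have $b_{l'}\le b_l\le\kappa(z_l-z_{l'})$. Therefore
$$\operatorname{dist}(I_l,I_{l'})\ge(1-4\kappa)(z_l-z_{l'})\ge b_l.$$
The integrands defining $H_k$ and $E_k$, extended by zero, are bounded by $b_{2k}$ and are thus $1$-Lipschitz on $\mathbb X$. Hence $H_k$, $E_k$ and $\Psi$ are $1$-Lipschitz for $W_1$, and the cost satisfies Assumption 2.2.

Within one component of $\mathbb X$, the required bound on $f$ holds with $L_x=L-\kappa$ and $L_\mu=\kappa$. Next, consecutive gaps $z_l-z_{l+1}$ have ratio at most $1+2\kappa$. The images of points in $I_l$ and $I_{l'}$, for any measure arguments, are therefore within $(1+2\kappa)(1+4\kappa)(z_l-z_{l'})$ of each other. Between $[0,\kappa]$ and the blocks, distances expand by at most $(1+4\kappa)/(1-2\kappa)$. Both cases are covered by (10).

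In the mean-field MDP, use $u=\operatorname{sgn}(x-z_l)$ on the odd blocks. By induction, the mass in $[0,\kappa]$ stays at $0$, and the restriction of $\tilde\mu_t$ to each block is symmetric about its centre. This restriction is atomless on odd blocks and is carried by $\{z_l,z_l\pm b_l\}$ on even blocks. Thus $\Psi(\tilde\mu_t)=0$, and every stage cost vanishes. ∎

**Lemma 4.3.** *There are absolute constants $c_0,n_1>0$ with the following property. Let $n\ge n_1$, and let the integers $m,K$ satisfy $1\le m<K\le n^{1/4}$ and $2m\le\Delta$. Suppose the numbers $\hat g_k=\kappa/(8K^2\alpha_k)$ satisfy*
$$\min_{K-m\le k\le K}\hat g_k\ge80\sqrt m,\qquad\prod_{k=K-m}^K\frac{\hat g_k}2\ge\sqrt n.\tag{11}$$
*Under any policy in $\Pi_\Delta$, the following event has probability at least $1/100$: at least $n/4$ agents start at $0$, and there are $k\in\{K-m,\dots,K\}$ and $t\le\min\{2m,2(K-k+1)\}$ with*
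$$\Psi(\mu_t)\ge c_0\,\kappa^3K^{-4}\alpha_k.\tag{12}$$

**Proof.** Let $q$ be the number of agents starting in $I_{2K}$. It is binomial, with mean at least $n/(4K^2)$. For large $n$, Chebyshev's inequality shows that with probability at least $1/2$ we have $q\ge n/(8K^2)\ge10^7m$, and at least $n/4$ agents start at $0$. Condition on $\xi$ and on an assignment of agents to initial components with these properties.

At each time $t\le2m$, these $q$ agents are the only occupants of $I_{2K-t}$. No empirical measure is shared before time $2m$. Let $\zeta^i=\operatorname{sgn}(x^i_0-z_{2K})$. For round $s$, put
$$k=K-s+1,\qquad y^i_s=(x^i_{2s-1}-z_{2k-1})/\sigma_k.$$
An agent's history at time $2s-1$ is a function of $(\zeta^i,y^i_{1:s})$. The actions at odd times therefore form the relay of Section 4.1, with
$$H_k(\mu_{2s-2})=\frac qn\,b_{2k}h_{s-1},\qquad g_s=\frac{\kappa q}{n\alpha_k}\ge\hat g_k,\qquad E_{k-1}(\mu_{2s})=\frac q{2n}\sigma_k\ell_s.$$
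The first two formulas apply for $s\le m+1$, and the last for $s\le m$.

By Lemma 4.1, the run is not quiet with conditional probability at least $1/50$. If $g_s|h_{s-1}|>\eta$, then $\Psi(\mu_{2s-2})\ge\eta\sigma_k/\kappa$. If $\ell_s>\eta$, then $\Psi(\mu_{2s})\ge\eta\sigma_k/(16K^2)$. Since $\sigma_k\ge\alpha_kb_{2K}\ge\alpha_k\kappa^3/(4K^2)$, either case gives (12) with $c_0=\eta/64$. ∎

### 4.3 The Loss in Each Regime

A one-dimensional model also belongs to $\mathfrak M(d,L)$ for every $d$. We now choose the parameters of the relay model.

**Theorem 4.4.** *Let $n\ge n_0$. In regime (A), some relay model has $G_{T,\Delta}\ge cn^{-1/(2m+2)}$. In regime (B), some relay model has $G_{\infty,\infty}\ge(\log n)^{-C}\beta^\tau$. If $\beta L\le1$, the latter model can be chosen independently of $n$.*

**Proof.** *Regime (A).* Take $\kappa=\kappa_0$, $K=m+1$, and $\alpha_k\equiv\kappa n^{-1/(2m+2)}/(16K^2)$. Then $\hat g_k=2n^{1/(2m+2)}$, so (11) holds for large $n$. Since $2m\le\min\{T-1,\Delta\}$, Lemma 4.3 shows that every policy in $\Pi_\Delta$ costs at least $cn^{-1/(2m+2)}$. On the other hand, Lemma 4.2, Proposition 3.2 and Lemma 3.1 give $J^{N,*}_T\le Cn^{-1/3}$. This is of smaller order because $m\ge1$.

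*Regime (B).* Take $\alpha_k=\Lambda^{-2k}$. Let $\kappa=\kappa_0$ if $\beta L\le1$, and $\kappa=1/\tau$ otherwise. We apply Lemma 4.3 with
$$m=\lceil\tau/2\rceil,\qquad k_1=\lceil2\log\tau/\log\Lambda\rceil,\qquad K=m+k_1.$$
For large $n$ we have $K\le\tau$ and $1/\tau\le\kappa\le\kappa_0$. Since $\Lambda^{2k_1}\ge\tau^4$,
$$\hat g_{k_1+i}\ge\tau\Lambda^{2i}/8\ge80\sqrt m\,\Lambda^{2i}\qquad(0\le i\le m).$$
The product in (11) is thus at least $\Lambda^{m(m+1)}\ge\Lambda^{\tau^2/4}=\sqrt n$. On the event of Lemma 4.3, there are $k\le K$ and $t\le2(K-k+1)$ with
$$\Psi(\mu_t)\ge c_0\tau^{-7}\Lambda^{-2k}.$$

If $\beta L\le1$, then $\Lambda=1/\beta$, and the discounted cost at time $t$ is at least $c_0\tau^{-7}\beta^{2K+2}$.

If $\beta L>1$, then $\Lambda=L$ and $(L-\kappa)^{2k}\ge L^{2k}(1-1/\tau)^{2\tau}\ge L^{2k}/16$. At time $t+1+2k\le2K+3$, every agent who started at $0$ has state at least
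$$\min\{\kappa,(L-\kappa)^{2k}\kappa\Psi(\mu_t)\}\ge c\tau^{-8}.$$

In both cases every policy in $\Pi_\infty$ costs at least $c\tau^{-8}\beta^{2K}$. This is at least $(\log n)^{-C}\beta^\tau$, because $2K\le\tau+C\log\tau$. Finally, Lemma 4.2 and Proposition 3.2 with $S=\lceil2\tau\rceil$ give
$$J^{N,*}_\infty\le C^Sn^{-1/3}+C\beta^S\le C\beta^{2\tau},$$
which is of smaller order. ∎

The relay accounts for the exponent $1/(2m+2)$. A simpler example accounts for $1/d$.

**Proposition 4.5.** *Let $2\le T\le\infty$, $\Delta\ge1$ and $n\ge n_0$. Some model in $\mathfrak M(d,L)$ has $G_{T,\Delta}\ge cn^{-1/d}$.*

**Proof.** Let $Q=\lfloor(n/64)^{1/d}\rfloor\ge2$, and divide $[0,1]^d$ into $Q^d$ equal cubes. For each centre $z$, introduce two states $z_\pm=z\pm(\kappa_0/Q)(1,0,\dots,0)$. The initial law is uniform on the points $z_+$. Action $u$ sends either of $z_\pm$ to $z_u$. The stage cost is
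$$\frac{\kappa_0}Q\sum_z|\mu(\{z_+\})-\mu(\{z_-\})|.$$
Distinct states are at least $2\kappa_0/Q$ apart, so the cost is $1$-Lipschitz. The dynamics have Lipschitz constant at most $1/(1-2\kappa_0)\le L$.

The cost at time $0$ does not depend on the policy, and agents never change cubes. A centralized controller minimizes every later stage cost by splitting each cube's agents as evenly as possible. Its cost at time $1$ is at most $\kappa_0Q^{d-1}/n$.

Now take a policy in $\Pi_\Delta$ and condition on $\xi$. The imbalance in cube $z$ at time $1$ is
$$Y_z=\sum_i\gamma^i_0(\xi,z_+)\mathbf 1\{x^i_0=z_+\}.$$
Let $Z$ be the difference of two independent copies of $Y_z$. It is a sum of independent symmetric $\{0,\pm1\}$ variables, with variance $v=2nQ^{-d}(1-Q^{-d})\ge64$. Also $\mathbb EZ^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt v/2$, so $\mathbb E|Y_z|\ge2$.

The expected cost at time $1$ is therefore at least $2\kappa_0Q^{d-1}/n$. It follows that $G_{T,\Delta}\ge\beta\kappa_0Q^{d-1}/n\ge cn^{-1/d}$. ∎

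## 5 Sharp Rates, and the Failure of Truncated Mean-Field Policies

We now combine the two sides, and then explain why the mean-field solution had to be modified.

**Theorem 5.1.** *Fix $M,d\ge1$, $L>1$ and $\beta\in(0,1)$. Let the cluster sizes satisfy $n=\min_jN_j\ge n_0$, and take suprema over $\mathfrak M(d,L)$.*

*(i) Let $T\ge3$ and $\Delta\ge2$, not both infinite, and assume $\beta L<1$ if $T=\infty$. With $m=\lfloor\min\{T-1,\Delta\}/2\rfloor$,*
$$c\,n^{-1/\max\{d,\,2m+2\}}\le\sup G_{T,\Delta}\le\sup G^{\rm sym}_{T,\Delta}\le C\,n^{-1/\max\{d,\,2m+2\}}.$$
*For the dCMF IS, $\Delta=\infty$ and $2m+2=2\lceil T/2\rceil$.*

*(ii) Let $T=\Delta=\infty$. With $\tau=\sqrt{2\log n/\log\max\{L,1/\beta\}}$,*
$$(\log n)^{-C}\beta^{\tau}\le\sup G_{\infty,\infty}\le\sup G^{\rm sym}_{\infty,\infty}\le C(\log n)\,\beta^{\tau}.$$
*If $M=1$ and $\beta L\le1$, a single model with scalar states and two actions satisfies the lower bound for all $n\geq n_0$.*

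**Proof.** The upper bounds are Theorem 3.7. The lower bounds follow from Theorem 4.4 and Proposition 4.5. ∎

Thus asymmetry, local memory and common randomness do not improve the worst-case order, apart from possible logarithmic factors in (ii). Sharing information does improve it. When $\beta L<1$, any fixed delay gives a polynomial rate over the infinite horizon, whereas no polynomial rate holds without sharing.

The proof of [1, Corollary 5.2] restricts an optimal infinite population policy to the first $N$ agents. The marginal law of these agents within the infinite ensemble generally differs from their law when the same kernels are run in the $N$-agent dynamics. The resulting difference in cost need not vanish.

**Proposition 5.2.** *There is a one-cluster model satisfying Assumption 2.2 for some $L$, with $\tilde J^*_T=0$ and $J^{N,*}_T\to0$, for which the following holds when $3\le T\le\infty$. Let $\pi$ be any symmetric, independently randomized dCMF policy that is optimal for the infinite population. When $\pi$ is run in the finite team, $\liminf_NJ^N_T(\pi)>0$.*

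**Proof.** The states are pairs $(l,y)\in\{0,1,2,3\}\times[-2,2]$, and the actions are $2$ and $3$. Let $\lambda$ be uniform on $[-1,1]$. The initial law is $\delta_0\otimes\lambda$, and the disturbance law is $(\delta_0+\lambda)/2$. The transitions are
$$(0,y)\mapsto\Big(1,\ w+\Big[\int y'\,\mu(dl',dy')\Big]\Big),\qquad(1,y)\mapsto(u,y),$$
and states with $l\ge2$ are absorbing. The cost is $\mathbf 1\{l\ge2\}W_1(\mu,\mu^*)$, where
$$\mu^*=\tfrac12\delta_{(2,0)}+\tfrac12\delta_3\otimes\lambda.$$
These data are Lipschitz, so Assumption 2.2 holds after rescaling the states and the cost. We compute in the original scale.

In the infinite population, $y_1=w$. The value zero is attained precisely when, almost surely, $u_1=2$ on $\{y_1=0\}$ and $u_1=3$ otherwise. Proposition 3.2 then gives $J^{N,*}_T\to0$.

Let $p(y_0,y_1)$ be the probability that $\pi$ chooses $u_1=2$, averaged over the action $u_0$, which does not affect the dynamics. Optimality forces $p=0$ Lebesgue-almost everywhere on $[-1,1]^2$.

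In the team with $N\ge2$ agents, $y^i_1=w^i_0+N^{-1}\sum_{i'}y^{i'}_0$. The pair $(y^i_0,y^i_1)$ therefore has a density, and $P(|y^i_1|>1)\to0$. It follows that $P(u^i_1=2)\to0$. Since $W_1(\mu_2,\mu^*)\ge\frac12-\mu_2(\{l=2\})$, we obtain $\liminf_NJ^N_T(\pi)\ge\beta^2/2$. ∎

The existence statement of [1, Corollary 5.2] remains true by Theorem 3.6, with calibrated policies in place of truncations.

## 6 Conclusion

For Lipschitz teams with finitely many clusters, we determined the worst-case loss from the dCMF IS up to constants for finite horizons $T\ge3$, and up to logarithmic factors for discounted costs. Cluster-symmetric independent Markov policies attain these rates. They are obtained by smoothing a mean-field optimum and calibrating it to the finite team.

The policies depend on time and on the cluster sizes, and we make no claim about the cost of computing them. The lower bounds use $L>1$ and disturbances concentrated at small scales, so individual models may have faster rates. We have not treated common noise, or finite delays over an infinite horizon with $\beta L\ge1$. The logarithmic factor in Theorem 5.1(ii) also remains to be determined.

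## Appendix A: Empirical Measures of Independent Samples

We prove Lemma 3.1 by the usual partition argument; see [16] for the identically distributed case.

**Proof.** Let $\lambda$ be the empirical measure of $k$ independent points, and put $\sigma=\lambda-\mathbb E\lambda$. For each Borel set $A$, we have $\mathbb E\,\sigma(A)^2\le\mathbb E\lambda(A)/k$. By the Cauchy–Schwarz inequality, any partition into $Q$ sets satisfies
$$\mathbb E\sum_A|\sigma(A)|\le\sqrt{Q/k}.\tag{13}$$
A compact space has a finite partition into $Q(\delta)$ sets of diameter at most $\delta$. Hence $r_j(k)\le2\delta+D\sqrt{Q(\delta)/k}$, which proves the first assertion.

For the second, embed the cube in dimension three if $d<3$, so that we may assume $d\ge3$. Let $g$ be $1$-Lipschitz on the cube. Define $g_i$ on each dyadic cube of side $2^{-i}$ as the value of $g$ at its centre. Both $|g-g_i|$ and $|g_i-g_{i-1}|$ are at most $\sqrt d\,2^{-i-1}$. Since $\sigma$ has total mass zero, telescoping gives
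$$\int g\,d\sigma\le\sqrt d\,\Big(2^{-J}+\sum_{i=1}^J2^{-i}\sum_{A\text{ of side }2^{-i}}|\sigma(A)|\Big).$$
Take the supremum over $g$ and apply (13) with $Q=2^{id}$. Kantorovich–Rubinstein duality yields
$$r_j(k)\le C\big(2^{-J}+2^{J(d/2-1)}k^{-1/2}\big).$$
Choosing $2^J$ within a factor of two of $k^{1/d}$ completes the proof. ∎
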